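# Optimal recovery of count distributions from censoring probabilities with an application to stable, Linnik and Tweedie distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For count families whose probability generating function has a closed form, and under an analyticity and an aperiodicity condition, the total variation distance is shown to be equivalent to an explicit distance between geometric censoring probabilities. This gives an estimator of the distribution with optimal risk $n^{-1/2}$, uniformly over the whole parameter space, and a general goodness-of-fit test valid for every sample size. The probability mass function, moments, identifiability and compactness are not required.

## 1 Introduction

Many models for heavy-tailed or overdispersed counts have a simple probability generating function (p.g.f.) and an intractable probability mass function (p.m.f.). Examples are the discrete stable, discrete Linnik and Poisson–Tweedie families (Steutel and van Harn, 1979; Devroye, 1993; El-Shaarawi et al., 2011). Di Noia et al. (2022) proposed to censor the data with a Geometric random variable (r.v.) and to match censored moments, which are given by the p.g.f. and its derivative at a real point. When the resulting equations can be solved, their estimators are asymptotically normal at a fixed parameter value. They left open whether censoring also yields a general goodness-of-fit test.

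Their proposal raises a more basic question: is a formula for the p.g.f., used only at real points, enough to recover the distribution at the best possible rate? There are two obstacles. Inverting a transform from the real axis is severely ill-posed, and general methods converge only logarithmically (see the discussion in den Boer and Mandjes, 2014). Moreover, the parameter spaces are unbounded and have singular boundaries, where tail indices vanish, moments cease to exist or parameters become unidentifiable. The Delta method gives no uniform control there.

This paper answers the question positively for a class of families defined by three conditions on the p.g.f. Theorem 1 shows that inversion from the real axis is Lipschitz in total variation, with one constant for the entire family. It also determines the total variation distance, up to constants, from the two censored quantities used by Di Noia et al. (2022). A minimax rate-optimal estimator, confidence sets and a goodness-of-fit test follow.

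Estimators and tests based on the empirical p.g.f. have a long history (see e.g. Kemp and Kemp, 1988; Rueda and O'Reilly, 1999; Jiménez-Gamero and Batsidis, 2017). Barabesi et al. (2024) extended censoring to positive r.v.s and derived tests from one additional censored moment. These results are asymptotic at a fixed distribution. Uniform total variation bounds are classical when the sets on which one p.m.f. exceeds another can be controlled (Devroye and Lugosi, 2001). They are also known for sums of independent r.v.s with bounded supports (Diakonikolas et al., 2016), or with unimodal terms having bounded modes and fourth moments (Kalavasis et al., 2022). They can fail even for sums with a very simple p.g.f. (De et al., 2018). To our knowledge, no such bound has been obtained from the form of the p.g.f. alone.

The proof borrows the domain used in singularity analysis (Flajolet and Odlyzko, 1990), the finiteness theorems of o-minimal geometry (van den Dries and Miller, 1994), and Remez-type inequalities for functions of bounded valence (Roytwarf and Yomdin, 1997; Yomdin, 2011). The last are local statements. The main work is to combine them over unboundedly many scales, and in the presence of an exponential factor of unbounded valence, without any loss.

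Section 2 states the inversion theorem and Section 3 its statistical consequences. Specific families are treated in Section 4, the assumptions are examined in Section 5, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Distances between count distributions by censoring

Let $X$ have law $P$ on $\mathbb N_0$ and p.g.f. $g_P$. Let $T_p$ be an independent Geometric r.v. on $\{1,2,\dots\}$ with parameter $p=1-s$. Then
$$g_P(s)=\Pr(X<T_p),\qquad \mu_P(s):=\frac{s\,g_P'(s)}{g_P(s)}=\operatorname E[X\mid X<T_p].$$
Define
$$\delta(P,Q)=\sup_{1/2\le s<1}|g_P(s)-g_Q(s)|\;s^{-\min(\mu_P(s),\,\mu_Q(s))},$$
$$D(P,Q)=\sup_{1/2\le s<1}\frac{|g_P(s)-g_Q(s)|}{g_P(s^3)^{1/3}+g_Q(s^3)^{1/3}}.$$
The total variation and Kolmogorov distances are denoted by $d_{TV}$ and $d_K$.

A map has a *closed form* if it is the restriction of a map definable in $\mathbb R_{\rm an,exp}$, the real field with the exponential and the restricted analytic functions. Here $\mathbb C$ is identified with $\mathbb R^2$. This covers every finite expression built from arithmetic operations, principal logarithms, exponentials of quantities with bounded imaginary part, and case distinctions by real inequalities. In particular, it covers powers with bounded real exponent.

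Consider a family $\{P_\theta:\theta\in\Theta\}$, where $\Theta$ is any subset of a Euclidean space, with p.g.f.s
$$g_\theta(z)=r_\theta(z)\,e^{-\psi_\theta(z)},\qquad \psi_\theta(z)=\sum_{k\ge1}\nu_{\theta,k}(1-z^k).$$
Here $r_\theta$ is a p.g.f. and the $\nu_{\theta,k}$ are non-negative and summable. Thus $r_\theta=1$ is the infinitely divisible case, and $\psi_\theta=0$ is also allowed. The family is called *regular* if the following conditions hold.

**(C1)** For some $\eta\in\,]0,\pi/2[$, all $r_\theta$ and $\psi_\theta$ extend holomorphically to
$$\Delta=\{z\ne1:\ |z|<1+\eta,\ |\arg(1-z)|<\pi/2+\eta\}.$$

**(C2)** The maps $(\theta,z)\mapsto r_\theta(z)$ and $(\theta,z)\mapsto\psi_\theta(z)$ have a closed form on $\Theta\times\Delta$.

**(C3)** There is $c_0>0$ such that, for all $\theta$ and all integers $j\ge2$,
$$\sum_{k:\ j\nmid k}\nu_{\theta,k}2^{-k}\ge c_0\sum_k\nu_{\theta,k}2^{-k}.$$

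No bound on the size of $r_\theta$ or $\psi_\theta$ is imposed. Condition (C3) prevents the jumps from concentrating on a sublattice. It holds when $\nu_{\theta,k}$ is non-increasing in $k$, and it is automatic for the Poisson mixtures of Section 4.

**Theorem 1.** *For every regular family there is a constant $C$ such that any two members $P,Q$ satisfy*
$$C^{-1}\delta(P,Q)\le d_K(P,Q)\le d_{TV}(P,Q)\le C\,\delta(P,Q)$$
*and*
$$d_{TV}(P,Q)\le C\,D(P,Q).\tag{1}$$

The weights in $\delta$ and $D$ cannot be removed. The p.g.f.s of the Poisson laws with means $\lambda$ and $\lambda+\sqrt\lambda$ differ by at most $1/(e\sqrt\lambda)$ on $[0,1]$, whereas $d_K$ stays bounded away from zero as $\lambda\to\infty$.

## 3 Estimation and goodness-of-fit testing by censoring

Let $X_1,\dots,X_n$ be a random sample with empirical law $\widehat P_n$ and empirical p.g.f. $\widehat g$. For a count law $Q$, put
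$$D_n(Q)=\sup_{1/2\le s<1}\frac{|\widehat g(s)-g_Q(s)|}{g_Q(s^3)^{1/3}}.$$
By the triangle inequality,
$$D(P,Q)\le\max\big(D_n(P),D_n(Q)\big).\tag{2}$$
Let $U_1,\dots,U_n$ be independent and uniform on $]0,1[$, and set
$$Z_n=\sup_f\Big|n^{-1/2}\sum_{i=1}^n\Big(f(U_i)-\int_0^1f\Big)\Big|,$$
where $f$ ranges over the non-increasing functions $f\geq0$ with $\int_0^1f^3\le1$. Denote the $(1-\alpha)$-quantile of $Z_n$ by $z_{n,\alpha}$. It depends only on $n$ and $\alpha$.

**Proposition 1.** *If the sample has law $P$, then $\sqrt nD_n(P)$ is stochastically dominated by $Z_n$. Moreover, $\sup_n\operatorname E[Z_n^2]<\infty$.*

The estimator is any $\widehat\theta\in\Theta$ such that
$$D_n(P_{\widehat\theta})\le\inf_{\theta\in\Theta}D_n(P_\theta)+1/n.\tag{3}$$
It uses only real values of the p.g.f., and no censoring parameter has to be selected.

**Theorem 2.** *For every regular family there is a constant $C$ such that, for all $n\geq 1$,*
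$$\sup_{\theta\in\Theta}\operatorname E_\theta\big[d_{TV}(P_{\widehat\theta},P_\theta)^2\big]\le C/n.$$
*The set $\{P_\theta:\sqrt nD_n(P_\theta)\le z_{n,\alpha}\}$ has coverage at least $1-\alpha$, and its total variation diameter never exceeds $Cz_{n,\alpha}/\sqrt n$.*

*If the family contains a curve that is differentiable in quadratic mean at some point, with positive Fisher information, then no estimator has maximal risk of smaller order than $1/n$.*

The same statistic gives the general test asked for by Di Noia et al. (2022). Let $\mathcal P_0$ be any family of count laws. Reject the hypothesis $P\in\mathcal P_0$ when $\sqrt nD_n(Q)>z_{n,\alpha}$ for every $Q\in\mathcal P_0$.

**Corollary 1.** *The test has level at most $\alpha$ for every $n$. It is consistent against every count law outside the weak closure of $\mathcal P_0$. If $\mathcal P_0$ is contained in a regular family $\mathcal P$, its type II error is at most $C/(\alpha n\rho^2)$, uniformly over the $P\in\mathcal P$ with $d_{TV}(P,\mathcal P_0)\ge\rho$.*

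Theorem 1 also covers misspecified models.

**Corollary 2.** *Let the family be regular and let the sample have an arbitrary count law $P$. If $\widetilde\theta$ minimizes $d_K(\widehat P_n,P_\theta)$ up to $1/n$, then*
$$\operatorname E\big[d_{TV}(P_{\widetilde\theta},P)\big]\le C\Big(\inf_\theta d_{TV}(P_\theta,P)+n^{-1/2}\Big).$$
*If $\psi_\theta=0$ for all $\theta$, the same bound holds when $\sup_{1/2\le s<1}|\widehat g(s)-g_\theta(s)|$ is minimized instead.*

## 4 Application to the stable, Linnik and Tweedie families

A Bernstein function $\varphi$ is a non-negative function on $]0,\infty[$ with completely monotone derivative. If $\varphi(0+)=0$, then $e^{-\varphi}$ is the Laplace transform of an infinitely divisible law (Schilling et al., 2012).

**Proposition 2.** *Let the laws $\Pi_\theta$ on $[0,\infty[$ have Laplace transforms $\Lambda_\theta=\rho_\theta e^{-\varphi_\theta}$. Suppose that $\rho_\theta$ is the Laplace transform of a law on $[0,\infty[$ and that $\varphi_\theta$ is a Bernstein function with $\varphi_\theta(0+)=0$. Suppose that both are holomorphic on a fixed sector $|\arg u|<\pi/2+\eta$ and have a closed form in $(\theta,u)$.*

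*Then the Poisson mixtures with p.g.f.s $\Lambda_\theta(\lambda(1-z))$, where $\theta\in\Theta$ and $\lambda>0$, form a regular family. Moreover, $d_{TV}(\Pi_{\theta_1},\Pi_{\theta_2})$, $d_K(\Pi_{\theta_1},\Pi_{\theta_2})$ and*
$$\sup_{u>0}|\Lambda_{\theta_1}(u)-\Lambda_{\theta_2}(u)|\exp\Big(u\min_{j=1,2}\frac{-\Lambda_{\theta_j}'(u)}{\Lambda_{\theta_j}(u)}\Big)\tag{4}$$
*are equivalent up to constants depending only on the family.*

Two choices of $\varphi$ cover the usual models. The Poisson–Tweedie family has
$$\varphi(u)=\kappa\,\frac{(\beta+u)^a-\beta^a}{a},\qquad \kappa>0,\quad \beta\ge0,\quad -a_0\le a\le1.$$
Here $a_0$ is any fixed number, $\beta>0$ when $a\le0$, and $a=0$ is defined by continuity. This family contains the Poisson, negative binomial, Pólya–Aeppli, Poisson-inverse Gaussian and discrete stable laws. The tempered discrete Linnik family has
$$\varphi(u)=\kappa\log\big(1+(\beta+u)^a-\beta^a\big),\qquad\kappa>0,\quad\beta\ge0,\quad 0<a\le1.$$
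Both are Bernstein functions in closed form, holomorphic on $\mathbb C\,\setminus\,]-\infty,0]$. Hence both families are regular, and so are convolutions of a bounded number of their members.

Further examples have $\psi_\theta=0$. They include mixtures of a bounded number of Sibuya laws, discrete Linnik laws with bounded $\kappa$, and a mass at zero.

**Corollary 3.** *For the discrete stable laws $\mathcal{DS}(a,\lambda)$, with p.g.f. $\exp(-\lambda(1-z)^a)$, let $(\widehat a,\widehat\lambda)$ minimize, up to $1/n$,*
$$\sup_{0<p\le1/2}\big|\widehat g(1-p)-e^{-\lambda p^a}\big|\exp\Big(\frac\lambda3\big(1-(1-p)^3\big)^a\Big).$$
*Then, for an absolute constant $C$ and all $n$,*
$$\sup_{0<a\le1,\ \lambda>0}\operatorname E\big[d_{TV}\big(\mathcal{DS}(\widehat a,\widehat\lambda),\mathcal{DS}(a,\lambda)\big)^2\big]\le C/n,$$
*and this order is minimax.*

## 5 The role of the assumptions

None of the three conditions can be omitted. In particular, the angle $\pi/2$ in (C1) is a sharp threshold, even for methods that use the p.m.f.

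**Proposition 3.**

*(i) The laws with p.m.f. proportional to $\rho^k(1+\cos\xi k)$, where $0<\rho<1$ and $\cos\xi\ge\rho$, have rational p.g.f.s of degree at most three, holomorphic on $\{\operatorname{Re}z<1\}$. For every $n$ and every estimator $\widetilde P$,*
$$\sup_P\,\Pr\nolimits_P\big(d_{TV}(\widetilde P,P)\ge1/10\big)=1,\tag{5}$$
*where the supremum is over the family.*

*(ii) Equation (5) also holds for the family of all finite mixtures of Geometric laws, which satisfies (C1) and (C3) with $\psi=0$.*

*(iii) The Hermite family, with $r=1$ and $\psi(z)=\lambda_1(1-z)+\lambda_2(1-z^2)$, satisfies (C1) and (C2). It contains a sequence of pairs for which $\delta$ and $D$ tend to zero while $d_{TV}\ge(1-e^{-2})/2$.*

## 6 Discussion

For regular families, having only the p.g.f. costs at most a constant factor in minimax total variation risk. The conditions can be checked from the formula, and one estimator and one set of critical values serve all such families.

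The constants in Theorem 1 are not explicit. The estimator is optimal in rate, and asymptotic efficiency is not claimed. The minimization in (3) need not be convex, and the test may be conservative. Some closed-form models fall outside the theorem, such as finite Poisson mixtures with unbounded means and Neyman type A laws with unbounded cluster mean. Finding a necessary and sufficient condition for (1) remains open.

## Appendix

## A Proofs

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on the family and on the fixed compact sets under consideration.

### Preliminary results

The structure $\mathbb R_{\rm an,exp}$ is o-minimal (van den Dries and Miller, 1994). Hence the sets in a definable family have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3). Compositions and derivatives of definable maps are definable, and so is the complex exponential on a horizontal strip. We use two consequences.

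* Holomorphic functions in a definable family, on a connected open set, have *bounded valence*: there is $N$ such that each of them is constant or takes every value at most $N$ times.
* Real-analytic functions in a definable family, on an interval, have a bounded number of intervals of monotonicity.

The first lemma is a qualitative Remez-type inequality of the kind cited in the Introduction.

**Lemma 1.** *Let $V\subset\mathbb C$ be open and connected, $\Gamma\subset V$ compact, $N\ge1$ and $l>0$. There are $C,C'$ such that*
$$\max_\Gamma\,(|f|+|f'|)\le C\Big(\int_I|f|^2\Big)^{1/2}\le C'\max_I|f|$$
*for every segment $I\subset\Gamma$ of length at least $l$ and every holomorphic $f$ on $V$ that is constant or takes each value at most $N$ times.*

*Proof.* Cartwright's theorem (Hayman, 1994, Chapter 2) states that an $N$-valent function $\sum a_kz^k$ on the unit disc is bounded on $|z|\le\rho$ by $C_N(1-\rho)^{-2N}\max_{k\le N}|a_k|$. Combine it with Cauchy's estimates. If a disc of radius $3\rho$ lies in $V$, the maximum of $|f|$ on the concentric disc of radius $2\rho$ is at most $C$ times its maximum on that of radius $\rho$.

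Fix a closed disc $V_0\subset V$. By chaining discs, the functions $f$ normalized by $\max_{V_0}|f|=1$ are locally uniformly bounded in $V$, and so are their derivatives. It remains to bound $\int_I|f|^2$ from below. If this were impossible, Montel's theorem would give a limit function that vanishes on a segment and has maximum modulus one on $V_0$, a contradiction. ∎

Let $\Omega=\{0<|w|<6,\ |\arg w|<\pi/2+2\omega\}$. On this set $|1-e^{-w}|\ge c|w|$ and $|e^{-w}|\le1+C\omega|w|$. We can therefore fix $\omega>0$ so small that $e^{-w}\in\Delta$ for all $w\in\Omega$. Note that $t\Omega\subset\Omega$ for $0<t\le1$.

For a member of the family write
$$L(w)=g(e^{-w})=R(w)e^{-\Psi(w)},\qquad R(w)=r(e^{-w}),\qquad\Psi(w)=\psi(e^{-w}),$$
and set
$$m=\Psi',\qquad B=-\Psi'',\qquad A(t)=t^2B(t),\qquad K(t)=\Psi(t)-t\,m(t).$$
For $t>0$ we have $B(t)=\sum\nu_kk^2e^{-kt}$. The functions $R,m,B$ are non-negative and non-increasing, and $R>0$. Also $K\ge0$, $K'(t)=A(t)/t$, and $A(0+)=0$ by dominated convergence.

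Apply Lemma 1 on $\Omega$, with $I=[1,2]$, to $R(t\,\cdot)$ and $B(t\,\cdot)$. For $0<t\le1$ and $w$ in a compact subset of $\Omega$, this gives
$$|R(tw)|+t|R'(tw)|\le CR(t),\qquad t^2|B(tw)|\le CA(t).\tag{6}$$
The function $E_t(w)=\Psi(tw)-tw\,m(t)-K(t)$ satisfies $E_t(1)=E_t'(1)=0$ and $E_t''(w)=-t^2B(tw)$. Hence, on compact subsets of $\Omega$,
$$|E_t(w)|+|E_t'(w)|\le CA(t).\tag{7}$$

The next lemma bounds the characteristic function by real quantities. It is essential that the coefficient of $K$ equals one.

**Lemma 2.** *There are $\varepsilon\in\,]0,1/6]$ and $c>0$ such that*
$$\operatorname{Re}\Psi(ity)\ge K(\varepsilon t)+cA(t),\qquad 0<t\le1,\quad4\le|y|\le5.$$

*Proof.* We may assume $\nu\ne0$. Put $\xi=t|y|$. We first show that
$$S:=\sum_k\nu_ke^{-kt}(1-\cos k\xi)\ge cA(t).\tag{8}$$

By (6), there is $J\ge1$ such that, for all $\tau\le1$,
$$\sum_{k>J/\tau}\nu_kk^2e^{-k\tau}\le e^{-J/2}B(\tau/2)\le B(\tau)/2.$$
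Suppose $t\le t_0:=1/(5J)$ and take $\tau=5Jt$. For $k\le J/\tau$ we have $k\xi\le1$, so that $1-\cos k\xi\ge(k\xi)^2/4\ge4k^2t^2$. Thus $S\ge2t^2B(\tau)\ge cA(t)$, again by (6).

Suppose now $t_0\le t\le1$. Apply Lemma 1 in the unit disc to $\ell(z)=\sum\nu_kz^k=\psi(0)-\psi(z)$, with $I=[0,1/2]$. This gives $\ell(\rho)\le C_\rho\,\ell(1/2)$ for each $\rho<1$. Consequently $A(t)\le B(t_0)\le C\ell(1/2)$, and the laws $\pi_k=\nu_k2^{-k}/\ell(1/2)$ form a tight family. Moreover,
$$S\ge\ell(1/2)\sum_k\pi_k(2/e)^k(1-\cos k\xi).$$
If the last sum were not bounded away from zero, some limit law would be supported on $\{k:k\xi\in2\pi\mathbb Z\}$ for some $\xi\in[4t_0,5]$. Since $0<\xi<2\pi$, its support would lie in $j\mathbb Z$ for some $j\ge2$. This contradicts (C3), and (8) follows.

Now take $\tau=\varepsilon t$ and $b_k=1-(1+k\tau)e^{-k\tau}$. Then $\sum\nu_kb_k=K(\tau)$ and $1-b_k\ge e^{-kt}$. Therefore
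$$\operatorname{Re}\Psi(i\xi)=\sum_k\nu_k(1-\cos k\xi)\ge S+K(\tau)-\Big|\sum_k\nu_kb_ke^{-ik\xi}\Big|.$$
The last sum equals $\Psi(\tau+i\xi)-\Psi(i\xi)-\tau\Psi'(\tau+i\xi)$. By Taylor's formula and (6), its modulus is at most $C\varepsilon^2A(t)$, with $C$ independent of $\varepsilon\le1$. A small enough $\varepsilon$ gives the result. ∎

Let $\|f\|_W$ be the total variation norm of the complex measure on $\mathbb R$ whose Fourier transform is $f$. This norm is invariant under dilations and under multiplication by $e^{ixy}$, $x\in\mathbb R$. By the Cauchy–Schwarz inequality and Plancherel's theorem, every smooth $f$ supported in $[-5,5]$ satisfies
$$\|f\|_W\le C\max(|f|+|f'|).\tag{9}$$
Fix a smooth even function $\chi$, equal to one on $[-4,4]$ and to zero outside $[-5,5]$, with $\chi'<0$ on $]4,5[$. Put $\zeta(y)=-y\chi'(y)\ge0$, so that
$$\chi(y/b)-\chi(y/a)=\int_a^b\zeta(y/t)\,\frac{dt}t.\tag{10}$$
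For $0<a\le b\le1$ and $f$ holomorphic on $\Omega$, write
$$[f]_{a,b}=\big\|\big(\chi(y/b)-\chi(y/a)\big)f(iy)\big\|_W.$$

Let $U=\{\varepsilon/8<|w|<11/2,\ |\arg w|<\pi/2+\omega\}$, which is relatively compact in $\Omega$. Let $H$ be holomorphic on $\Omega$ and real on the positive axis. Call $H$ *admissible up to* $b\le1$ if its restriction to $]0,1]$, and the functions $H(t\,\cdot)$ on $U$ for $0<t\le b$, belong to definable families fixed by the model. For example, $R$ is admissible up to $1$.

Put $M(t)=\max_{[t/2,t]}|H|$. For admissible $H$, Lemma 1 on $U$ gives $M(t)\le CM(t')$ whenever $t/2\le t'\le t\le b$. By iteration, there is a constant $\gamma>0$ such that
$$M(t)\le C(t/a)^\gamma M(a),\qquad0<a\le t\le b.\tag{11}$$
Set $A_0=(\gamma+1)/\varepsilon^2$, and define
$$G_t(w)=H(tw)\,e^{-\Psi(tw)+tw\,m(t)}=H(tw)\,e^{-K(t)-E_t(w)}.\tag{12}$$

**Lemma 3.** *Let $H$ be admissible up to $b$, and let $0<a<b$. If $|H|e^{-K}\le d$ on $[\varepsilon a/2,b]$, then $[He^{-\Psi}]_{a,b}\le Cd$.*

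*Proof.* The interval $[a,b]$ splits into a bounded number of intervals, on each of which either $A\ge A_0$ or $A\le A_0$. The hypotheses pass to subintervals, so it suffices to treat these two cases.

*Case 1: $A\ge A_0$ on $[a,b]$.* By (7), (9) and Lemmas 1 and 2,
$$\|\zeta(y/t)(He^{-\Psi})(iy)\|_W=\|\zeta(y)G_t(iy)\|_W\le CM(t)(1+A(t))e^{-K(\varepsilon t)-cA(t)}\le CM(t)e^{-K(\varepsilon t)}.$$
By (11) and the hypothesis,
$$M(t)\le C(t/a)^\gamma M(\varepsilon a)\le Cd\,(t/a)^\gamma e^{K(\varepsilon a)}.$$
Since $B$ is non-increasing, $A(\varepsilon\tau)\ge\varepsilon^2A(\tau)$. Hence
$$K(\varepsilon t)-K(\varepsilon a)=\int_a^tA(\varepsilon\tau)\frac{d\tau}\tau\ge(\gamma+1)\log(t/a).$$
The norm above is thus at most $Cd\,a/t$. Integration in (10) gives the claim.

*Case 2: $A\le A_0$ on $[a,b]$.* Here a single centering serves all scales. Let
$$G(w)=H(w)e^{-\Psi(w)+w\,m(b)},$$
so that $[He^{-\Psi}]_{a,b}=[G]_{a,b}$. For $t\in[a/2,b]$ we have $m(b)\le m(t)$, and hence $|G(t)|\le|H(t)|e^{-K(t)}\le d$. The real function $G$ has a bounded number of intervals of monotonicity, so
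$$\int_{a/2}^b|G'|\le Cd.\tag{13}$$
For $t\in[a,b]$,
$$0\le t\big(m(t)-m(b)\big)=t\int_t^bA(\tau)\tau^{-2}d\tau\le A_0.$$
Together with (7), this shows that the exponent
$$-\Psi(tw)+tw\,m(b)=-K(t)-E_t(w)-tw\big(m(t)-m(b)\big)$$
has bounded imaginary part on $U$. Therefore $G(t\,\cdot)-G(t)$ has bounded valence on $U$. Lemma 1 and (9) give
$$\big\|\zeta(y/t)\big(G(iy)-G(t)\big)\big\|_W\le C\max_{[t/2,t]}|G-G(t)|\le C\int_{t/2}^t|G'|.$$
By (13) and Fubini's theorem, the integral of this bound over $[a,b]$ with respect to $dt/t$ is at most $Cd$. The remaining contribution from (10) is
$$\int_a^bG(t)\zeta(y/t)\frac{dt}t=G(b)\chi(y/b)-G(a)\chi(y/a)-\int_a^bG'(t)\chi(y/t)\,dt.$$
Its norm is at most $Cd\,\|\chi\|_W$, by (13). ∎

### Proof of Theorem 1

Index the two laws by $j=1,2$. Put $q_k=P_1(\{k\})-P_2(\{k\})$ and
$$F=L_1-L_2=He^{-\Psi_1},\qquad H=R_1-R_2e^{h},\qquad h=\Psi_1-\Psi_2.$$
Write $\mu_j(t)$ for $\mu_{P_j}(e^{-t})=m_j(t)-R_j'(t)/R_j(t)$. By (6),
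$$0\le t\big(\mu_j(t)-m_j(t)\big)\le C,\qquad0<t\le1.\tag{14}$$
Define
$$t_*=\sup\{t\le1:\ |\log(L_2/L_1)|\le1\text{ on }]0,t]\},$$
which is positive because $L_j(0+)=1$, and
$$d=\sup_{0<t\le t_*}|H(t)|e^{-K_1(t)}=\sup_{0<t\le t_*}|F(t)|e^{t\,m_1(t)}.$$
We prove that
$$d_{TV}\le Cd,\qquad\delta\le Cd,\qquad d\le C\min(\delta,D),\qquad d\le Cd_K.$$
Since $d_K\le d_{TV}$ always holds, these four inequalities imply the theorem.

*Step 1: $H$ is admissible up to $t_*$.* We have $h=\log(L_2/L_1)+\log(R_1/R_2)$ on the positive axis. For $t\le t_*$, the definition of $t_*$ and (6) give $|h-h(t)|\le C$ on $[t/2,t]$. Apply Lemma 1 on $\Omega$ to $h(t\,\cdot)-h(t)$. It yields $|h(tw)-h(t)|\le C$ on $U$, and also
$$t|m_1(t)-m_2(t)|\le C,\qquad0<t\le t_*.\tag{15}$$
Since $h(t)$ is real, $h(tw)$ has bounded imaginary part on $U$. This proves admissibility. Below, $M$ and $G_t$ refer to this $H$ and to $\Psi_1$.

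*Step 2: scales beyond $t_*$.* Suppose $t_*<1$ and put $t'=\varepsilon t_*/2$. Then $L_2(t_*)/L_1(t_*)=e^{\pm1}$, so $|H(t_*)|\ge(1-1/e)R_1(t_*)$. By (6) and (11),
$$R_1(t')\le CR_1(t_*)\le CM(t_*)\le CM(t')\le Cd\,e^{K_1(t')}.$$
Now $R_j(t)e^{-K_j(t)}=L_j(t)e^{t\,m_j(t)}$. By (15) and the definition of $t_*$, the values of this function at $t'$ for $j=1$ and $j=2$ are comparable. Both functions are non-increasing, so
$$R_j(t)e^{-K_j(t)}\le Cd,\qquad t'\le t\le1,\quad j=1,2.\tag{16}$$

*Step 3: $d_{TV}\le Cd$.* For $0<a<t_*$, Lemma 3 and (16) give
$$[F]_{a,1}\le[F]_{a,t_*}+[L_1]_{t_*,1}+[L_2]_{t_*,1}\le Cd.$$
The last two terms vanish if $t_*=1$. Let $\sigma_a$ be the measure with
$$\int e^{-ixy}\sigma_a(dx)=\big(\chi(y)-\chi(y/a)\big)F(iy).$$
Choose a smooth $\phi$ supported in $[-4,4]$ with $\sum_{l\in\mathbb Z}\phi(y+2\pi l)=1$, and let $\check\phi$ be its inverse Fourier transform. Since $F(iy)=\sum q_ke^{-iky}$,
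$$(\check\phi*\sigma_a)(k)=\frac1{2\pi}\int\phi(y)\big(1-\chi(y/a)\big)F(iy)e^{iky}\,dy\longrightarrow q_k\qquad(a\to0).$$
By Fatou's lemma, $\sum_k|q_k|\le Cd\,\sup_x\sum_k|\check\phi(k-x)|\le Cd$.

*Step 4: $\delta\le Cd$.* For $t\le t_*$, (14) gives $|F(t)|e^{t\mu_1(t)}\le Cd$. For $t_*<t\le1$, (14) and (16) give
$$|F(t)|e^{t\min_j\mu_j(t)}\le\max_jL_j(t)e^{t\mu_j(t)}\le Cd.$$

*Step 5: $d\le C\min(\delta,D)$.* Let $t\le t_*$. By Lemma 1 there is $\tau\in[t/6,t/3]$ with $|H(t)|\le C|H(\tau)|$. Then $e^{-\tau}>1/2$ and
$$|H(t)|e^{-K_1(t)}\le C|H(\tau)|e^{-K_1(3\tau)}.$$
By (14) and (15),
$$|H(\tau)|e^{-K_1(3\tau)}\le|H(\tau)|e^{-K_1(\tau)}=|F(\tau)|e^{\tau m_1(\tau)}\le C\delta.$$
Concavity gives $\Psi_1(\tau)\le\Psi_1(3\tau)-2\tau m_1(3\tau)$, that is, $\Psi_1(\tau)-\Psi_1(3\tau)/3\le\frac23K_1(3\tau)$. Since $L_1\le e^{-\Psi_1}$ and $L_2(3\tau)\le eL_1(3\tau)$, we also obtain
$$|H(\tau)|e^{-K_1(3\tau)}\le|F(\tau)|e^{\Psi_1(3\tau)/3}\le\frac{|F(\tau)|}{L_1(3\tau)^{1/3}}\le(1+e^{1/3})D.$$

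*Step 6: $d\le Cd_K$.* It suffices to bound $v(t)=M(t)e^{-K_1(t)}$ for $t\le t_*$.

Suppose first that $A_1(t)\le A_0$. By (7) and (12), the function $G_t(w)=F(tw)e^{tw\,m_1(t)}$ has bounded valence on $U$. Let $S$ be the maximum of $|G_t|+|G_t'|$ on $[1/2,1]\cup\{iy:4\le|y|\le5\}$. Then $v(t)\le CS$ by (7) and (12). Define the Schwartz function
$$f(x)=\int\zeta(y)\,\overline{G_t(iy)}\,e^{-ity(x-m_1(t))}\,dy.$$
By Lemma 1,
$$\sum_kq_kf(k)=\int\zeta(y)|G_t(iy)|^2dy\ge cS^2.$$
On the other hand, integration by parts, a change of variable and (9) give
$$\Big|\sum_kq_kf(k)\Big|\le d_K\int|f'|=2\pi d_K\big\|y\,\zeta(y)\overline{G_t(iy)}\big\|_W\le Cd_KS.$$
Thus $v(t)\le Cd_K$.

If $A_1(t)>A_0$, let $a$ be the largest point below $t$ with $A_1(a)=A_0$. It exists because $A_1(0+)=0$. Then $K_1(t)-K_1(a)\ge A_0\log(t/a)$, and (11) gives
$$v(t)\le C(t/a)^{\gamma-A_0}v(a)\le Cd_K.$$
This completes the proof. ∎

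### Proof of Proposition 1

Write $X_i=x(U_i)$, where $x$ is the quantile function of $P$. The function $f(u)=s^{x(u)}/g_P(s^3)^{1/3}$ is non-increasing and $\int f^3=1$. Hence $\sqrt nD_n(P)\le Z_n$.

The moment bound is a standard weighted empirical process argument (see Shorack and Wellner, 1986). Let $\alpha_n$ be the uniform empirical process and $W_n=\sup_{0<u\le1}|\alpha_n(u)|u^{-2/5}$. For $f$ as in the definition of $Z_n$, the set $\{f>v\}$ is an initial interval of length at most $\min(1,v^{-3})$. Integration over $v$ gives
$$Z_n\le W_n\int_0^\infty\min(1,v^{-6/5})\,dv=6W_n.$$
Since $\alpha_n(u)/(1-u)$ is a martingale, Doob's inequality gives $\operatorname E\sup_{u\le b}\alpha_n(u)^2\le8b$ for $b\le1/2$. By symmetry, $\operatorname E\sup_{u\ge1/2}\alpha_n(u)^2\le4$. Summing over dyadic intervals,
$$\operatorname E[W_n^2]\le8\sum_{j\ge0}2^{4(j+1)/5}\,2^{-j}<\infty.\qquad∎$$

### Proof of Theorem 2

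By (1), (2) and (3),
$$d_{TV}(P_{\widehat\theta},P_\theta)\le C\big(D_n(P_\theta)+1/n\big).$$
Proposition 1 gives the risk bound and the coverage. The diameter bound follows from (1) and (2).

Along the curve in the last statement, the Hellinger and total variation distances from the base point are both of the exact order of the parameter increment. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2), with increment $c/\sqrt n$, gives minimax risk at least $c'/n$. ∎

### Proof of Corollary 1

The level follows from Proposition 1, which also gives $z_{n,\alpha}^2\le C/\alpha$.

Suppose $P$ is outside the weak closure of $\mathcal P_0$. By the continuity theorem for p.g.f.s,
$$\kappa:=\inf_{Q\in\mathcal P_0}\ \sup_{1/2\le s<1}|g_P(s)-g_Q(s)|>0.$$
Summation by parts shows that $|g_P-g_Q|\le d_K(P,Q)$ on $[0,1]$ for any two count laws. Hence $D_n(Q)\ge\kappa-d_K(\widehat P_n,P)$ for all $Q\in\mathcal P_0$. Consistency follows from the Glivenko–Cantelli theorem.

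In the last statement, acceptance implies $\sqrt n\rho\le C\max(z_{n,\alpha},\sqrt nD_n(P))$, by (1) and (2). Markov's inequality applied to the square gives the bound. ∎

### Proof of Corollary 2

For every $\theta$,
$$d_K(P_{\widetilde\theta},P_\theta)\le2d_K(\widehat P_n,P)+2d_{TV}(P,P_\theta)+1/n.$$
Apply Theorem 1, the triangle inequality and the bound $\operatorname E[d_K(\widehat P_n,P)]\le C/\sqrt n$.

If $\psi_\theta=0$, then (14) gives $\delta\le C\sup_{[1/2,1[}|g_{P_1}-g_{P_2}|$ within the family. This supremum is a metric dominated by $d_K$, so the same argument applies. ∎

### Proof of Proposition 2

Take $r(z)=\rho_\theta(\lambda(1-z))$ and $\psi(z)=\varphi_\theta(\lambda(1-z))$, for which $\nu_k=\lambda^k|\varphi_\theta^{(k)}(\lambda)|/k!$. Conditions (C1) and (C2) are immediate. The function
$$-\psi'(z)=\lambda\varphi_\theta'(\lambda(1-z))=\sum_kk\nu_kz^{k-1}$$
is non-negative and non-decreasing on $]-1,1[$. Lemma 1 in the unit disc, with $I=[-1/2,0]$, gives
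$$\sum_k\nu_k2^{-k}\le-\psi'(1/2)\le-C\psi'(0)=C\nu_1.$$
This proves (C3).

Fix two mixing laws $\Pi_1,\Pi_2$, let $P_{1,\lambda},P_{2,\lambda}$ be their Poisson mixtures, and denote (4) by $\delta_\infty$. Put $u=\lambda(1-s)$. We have $\lambda s\log(1/s)\le u$, with convergence to $u$ as $\lambda\to\infty$ for fixed $u$. Therefore $\delta(P_{1,\lambda},P_{2,\lambda})\to\delta_\infty$.

After division by $\lambda$, the counts converge in law to $\Pi_j$. Lower semicontinuity of $d_{TV}$ and Theorem 1 give $d_{TV}(\Pi_1,\Pi_2)\le C\delta_\infty$.

Finally, the Poisson distribution function is monotone in the mean, so $d_K(P_{1,\lambda},P_{2,\lambda})\le d_K(\Pi_1,\Pi_2)$. Theorem 1 then gives $\delta_\infty\le Cd_K(\Pi_1,\Pi_2)$. ∎

### Proof of Corollary 3

The discrete stable family is regular by Proposition 2, and it contains the Poisson laws. Apply Theorem 2. ∎

### Proof of Proposition 3

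Suppose that, for every $J$, a family contains laws $P_1,\dots,P_J$ at mutual total variation distances above $1/5$, with $P_j\le2Q$ for a common law $Q$. The events $\{d_{TV}(\widetilde P,P_j)<1/10\}$ are disjoint. One of them has $Q^{\otimes n}$-probability at most $1/J$, and hence $P_j^{\otimes n}$-probability at most $2^n/J$. Letting $J\to\infty$ gives (5).

(i) The poles of the p.g.f. are $1/\rho$ and $e^{\pm i\xi}/\rho$, whose real parts are at least one. Take $Q(\{k\})=(1-\rho)\rho^k$ and $\xi_j=j(1-\rho)^{2/3}$. For $\rho$ close to one, $\cos\xi_j\ge\rho$ for all $j\le J$.

The characteristic function $(1-\rho)/(1-\rho e^{i\xi})$ of $Q$ has positive real part, so $P_j\le2Q$. It tends to zero at $\xi_1,\dots,\xi_{2J}$ as $\rho\to1$. Thus, for $j\ne l$,
$$d_{TV}(P_j,P_l)\ge\tfrac14\operatorname E_Q\big[(\cos\xi_jX-\cos\xi_lX)^2\big]+o(1)=\tfrac14+o(1).$$

(ii) Index $2^J$ Geometric laws by $\{0,1\}^J$, and let the ratios of their successive means tend to infinity. These laws become mutually singular in the limit. Let $Q$ be their uniform mixture, and let $P_j$ be the uniform mixture of those whose $j$-th index is one. Then $P_j\le2Q$, and the mutual distances tend to $1/2$.

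(iii) Compare $\lambda_1=0$ with $\lambda_1=1$, for the same $\lambda_2$. The odd integers have probabilities $0$ and $(1-e^{-2})/2$. Since $|L_1(t)-L_2(t)|\le tL_1(t)$,
$$\delta\le\sup_{0<t\le1}t\,e^{-K_1(t)},\qquad D\le\sup_{0<t\le1}t\,e^{-(\Psi_1(t)-\Psi_1(3t)/3)}.$$
Each exponent is $-\lambda_2$ times a fixed positive increasing function of $t$. Both bounds therefore tend to zero as $\lambda_2\to\infty$. ∎

## References

Barabesi, L., Di Noia, A., Marcheselli, M., Pisani, C. and Pratelli, L. (2024). Estimation and goodness-of-fit testing for positive random variables with explicit Laplace transform. arXiv:2405.15041.

De, A., Long, P. M. and Servedio, R. A. (2018). Learning sums of independent random variables with sparse collective support. arXiv:1807.07013.

den Boer, A. V. and Mandjes, M. (2014). Convergence rates of Laplace-transform based estimators. arXiv:1409.7187.

Devroye, L. (1993). A triptych of discrete distributions related to the stable law. *Statist. Probab. Lett.* 18, 349–351.

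Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Di Noia, A., Marcheselli, M., Pisani, C. and Pratelli, L. (2022). Censoring heavy-tail count distributions for parameter estimation with an application to stable distributions. arXiv:2212.11697.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2016). Optimal learning via the Fourier transform for sums of independent integer random variables. *COLT 2016*; arXiv:1505.00662.

El-Shaarawi, A. H., Zhu, R. and Joe, H. (2011). Modelling species abundance using the Poisson–Tweedie family. *Environmetrics* 22, 152–164.

Flajolet, P. and Odlyzko, A. (1990). Singularity analysis of generating functions. *SIAM J. Discrete Math.* 3, 216–240.

Hayman, W. K. (1994). *Multivalent Functions*, 2nd ed. Cambridge University Press.

Jiménez-Gamero, M. D. and Batsidis, A. (2017). Minimum distance estimators for count data based on the probability generating function with applications. *Metrika* 80, 503–545.

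Kalavasis, A., Stavropoulos, K. and Zampetakis, M. (2022). Learning and covering sums of independent random variables with unbounded support. arXiv:2210.13313.

Kemp, C. D. and Kemp, A. W. (1988). Rapid estimation for discrete distributions. *The Statistician* 37, 243–255.

Roytwarf, N. and Yomdin, Y. (1997). Bernstein classes. *Ann. Inst. Fourier* 47, 825–858.

Rueda, R. and O'Reilly, F. (1999). Tests of fit for discrete distributions based on the probability generating function. *Comm. Statist. Simulation Comput.* 28, 259–274.

Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley.

Steutel, F. W. and van Harn, K. (1979). Discrete analogues of self-decomposability and stability. *Ann. Probab.* 7, 893–899.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

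van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 19–56.

Yomdin, Y. (2011). Generalized Remez inequality for $(s,p)$-valent functions. arXiv:1102.2580.
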